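\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\by}[2]{\overset{\text{(#1)}}{#2}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\spn}{span}

\title{Short Proofs of Near-Optimality for\\ Generalized Lipschitz Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

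\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function whose subgradients are bounded in terms of the objective gap. \citet{KM} proved a complexity lower bound for this class and showed that two methods attain it up to logarithmic factors: projected gradient descent with a predefined stepsize schedule and, for stochastic problems, scalar-stepsize clipped AdamW. We give short self-contained proofs of these theorems, with the same algorithms, parameters and assumptions. For gradient descent, we observe that a Moreau envelope of the objective obeys a perturbed form of the quadratic recursion that defines the schedule, so that one telescoping sum bounds the last iterate. For AdamW, one Lyapunov function replaces both an imported regret bound and an auxiliary comparison sequence.
\end{abstract}

\section{Introduction}

Let $f\colon\R^d\to\R$ be a convex function, not necessarily differentiable. This paper concerns first-order methods for the problem
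\begin{equation}\label{eq:main}
  \min_{x\in\R^d} f(x).
\end{equation}
The minimum is assumed to be attained at a point $x^*$. We write $f^*=f(x^*)$ and call $\delta(x)=f(x)-f^*$ the objective gap. For each $x$, we fix one subgradient of $f$ at $x$ and denote it by $\nabla f(x)$.

\subsection{Generalized Lipschitz Functions}

We work in the setting of \citet{KM}, which goes back to \citet{Grimmer}. Fix a continuous, concave and non-decreasing function $\ell^2\colon[0,\infty)\to(0,\infty)$, and let $\ell$ be its square root. The function $f$ is called \emph{generalized Lipschitz} if
\begin{equation}\label{A1}
  \norm{\nabla f(x)}^2\le \ell^2(\delta(x)^2)\quad\text{for all }x\in\R^d. \tag{A1}
\end{equation}
In the stochastic setting, a method sees only estimates $\nabla_\xi f(x)$ with $\xi\sim\cD$, and the assumption becomes
\begin{equation}\label{A2}
  \E_{\xi\sim\cD}[\nabla_\xi f(x)]=\nabla f(x),\qquad
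  \E_{\xi\sim\cD}\norm{\nabla_\xi f(x)}^2\le\ell^2(\delta(x)^2)\quad\text{for all }x\in\R^d. \tag{A2}
\end{equation}
By Jensen's inequality, \eqref{A2} implies \eqref{A1}. Given a radius $\cR>0$ with $\norm{x^*}\le\cR$, we use the abbreviations
\[
  G(t)=\ell(t^2),\qquad N(t)=[\cR\,\ell(t^2)/t]^2.
\]
For $0<s\le t$, the concavity and positivity of $\ell^2$ give $\ell^2(s^2)\ge(s/t)^2\ell^2(t^2)$. Therefore,
\begin{equation}\label{eq:scale}
  G(s)\le G(t)\le (t/s)\,G(s)\quad\text{and}\quad N(t)\le N(s)\qquad\text{for }0<s\le t.
\end{equation}
Concavity enters our proofs only through \eqref{eq:scale}.

\subsection{Summary of Contributions}

The main result of \citet{KM} is that, up to logarithmic factors, $N(\epsilon)$ iterations are necessary and sufficient to reach accuracy $\epsilon$. It consists of three theorems. The statements, the algorithms and the numbering of the theorems below are theirs. Our contribution lies in the proofs, which are given in full in Appendix~\ref{app} and use only textbook facts about convexity and expectations.
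\begin{enumerate}[label=\bf(\roman*)]
  \item In Section~\ref{sec:lb}, we include the lower bound for completeness. We keep the original hard instance and shorten only the final estimate.
  \item In Section~\ref{sec:det}, we give a new proof of the guarantee for scheduled gradient descent, which is the longest part of the original analysis. The new proof needs no time window, no case distinction and no preliminary bound on the last iterate. This is our main simplification.
  \item In Section~\ref{sec:stoch}, we prove the guarantee for clipped AdamW from a one-step inequality for an explicit Lyapunov function, without quoting a regret bound.
\end{enumerate}

\noindent\textbf{Notation.} The norm and the inner product are Euclidean, and $Q_\cR=\{x\in\R^d:\norm{x}\le\cR\}$. The coordinates of $x$ are $x_{[i]}$, and the standard basis vectors are $\be_i$. We write $[t]_+=\max\{t,0\}$ and $\clip(v)=v/\max\{1,\norm{v}\}$, and we read $0/0$ as $0$.

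\section{Lower Complexity Bound}\label{sec:lb}

The lower bound is stated for methods that obey the usual linear span condition \citep{Nesterov}:
\begin{equation}\label{A3}
  x_0=0,\qquad x_k\in\spn\{\nabla f(x_0),\dots,\nabla f(x_{k-1})\}\quad\text{for }k\ge1. \tag{A3}
\end{equation}
Let $\Phi(s)=\int_0^s \mathrm{d}t/G(t)$. The integrand is positive, continuous and non-increasing, and by \eqref{eq:scale} it is at least $1/(tG(1))$ for $t\ge1$. Hence $\Phi$ is a concave increasing bijection of $[0,\infty)$, and its inverse is convex with derivative $G\circ\Phi^{-1}$. The hard instance of \citet{KM} composes this inverse with a classical hard Lipschitz function \citep{Nesterov}:
\begin{equation}\label{eq:hard}
  f(x)=\Phi^{-1}(h(x)),\quad\text{where}\quad h(x)=\big[\rho+\max\{x_{[1]},\dots,x_{[d]}\}\big]_+ .
\end{equation}

\begin{theorem}\label{thm:lb}
For every $\ell^2$ as above, every $\cR>0$ and every $\epsilon\in(0,\Phi^{-1}(\cR)]$, there is an instance of problem~\eqref{eq:main} that satisfies \eqref{A1}, has a solution with $\norm{x^*}\le\cR$, and has the following property. If a method obeys \eqref{A3} and $f(x_K)-f^*<\epsilon$, then
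\[
  K\ge\frac{N(\epsilon)}{8\ln^2\big(1+\ell(\epsilon^2)/\ell(0)\big)}=\tilde\Omega\big([\cR\ell(\epsilon^2)/\epsilon]^2\big).
\]
\end{theorem}

Exact subgradients satisfy \eqref{A2} whenever \eqref{A1} holds, so the bound covers stochastic problems as well.

\section{Scheduled Gradient Descent for Deterministic Problems}\label{sec:det}

The deterministic method is projected gradient descent,
\begin{equation}\label{eq:GD}
  x_0=0,\qquad x_{k+1}=\proj_{Q_\cR}\big(x_k-\eta_k\nabla f(x_k)\big),
\end{equation}
with stepsizes computed in advance from a number $F_0>0$:
\begin{equation}\label{eq:step}
  \eta_k=\frac{F_k}{L_kG(F_k)^2},\quad F_{k+1}=(1-\alpha_k)F_k,\quad
  L_k=64+16\ln(k+2),\quad \alpha_k=\frac{\eta_kF_k}{8\cR^2}.
\end{equation}
Thus $F_k$ solves the quadratic recursion $F_{k+1}=F_k-\eta_kF_k^2/(8\cR^2)$. Recursions of this form govern the objective gap of gradient descent on \emph{smooth} convex functions \citep{Nesterov}. This suggests comparing $F_k$ with a smoothed gap, namely the Moreau envelope
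\begin{equation}\label{eq:env}
  M(x,H)=\min_{y\in Q_\cR}\Big\{\delta(y)+\frac{\norm{x-y}^2}{H}\Big\},\qquad H>0.
\end{equation}
Lemma~\ref{lem:env} shows that the envelope obeys such a recursion, up to an error term, even if each step reduces the smoothing parameter by the stepsize.

\begin{lemma}\label{lem:env}
Let $x\in Q_\cR$, $0<\eta<H$ and $x^+=\proj_{Q_\cR}(x-\eta\nabla f(x))$. Then
\begin{equation}\label{eq:descent}
  M(x^+,H-\eta)\le M(x,H)-\frac{3\eta}{16\cR^2}\,M(x,H)^2+\frac{\eta^2\norm{\nabla f(x)}^2}{H-\eta}.
\end{equation}
\end{lemma}

The sequence $\frac23F_k$ satisfies \eqref{eq:descent} with equality and without the last term. To analyze $x_k$, we start with $H=\eta_0+\dots+\eta_k$ and sum the error terms, which contribute at most $\frac14F_k$. At step $k$ the remaining smoothing parameter is $\eta_k$, and it is small enough to pass from the envelope to the gap. This gives the following theorem.

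\begin{theorem}\label{thm:GD}
Assume \eqref{A1}. Suppose that $0<f(x_0)-f^*\le\Delta_0\le\cR\ell(\Delta_0^2)$, and run \eqref{eq:GD} and \eqref{eq:step} with $F_0=3\Delta_0$. Then $f(x_k)-f^*\le F_k$ for every $k\ge0$.
\end{theorem}

\begin{corollary}\label{cor:GD}
In the setting of Theorem~\ref{thm:GD}, let $\epsilon>0$. Then $f(x_K)-f^*\le\epsilon$ whenever $K\ge 8L_KN(\epsilon)\ln(F_0/\epsilon)$. In particular, it suffices to take
\[
  K=\tilde\cO\big([\cR\ell(\epsilon^2)/\epsilon]^2\big),
\]
where the suppressed factors are logarithmic in $N(\epsilon)$ and $F_0/\epsilon$.
\end{corollary}

The use of the Moreau envelope as a potential for subgradient steps is due to \citet{DD}, and \citet{OPW} use an envelope with a vanishing parameter to study the last iterate of SGD. The closest argument is the proof of Lemma~4 of \citet{KM}, a last-iterate inequality that they trace to \citet{ZG}. That proof already ties the smoothing parameter to the remaining sum of stepsizes. However, it uses the penalty $\norm{x-y}^2/(4H)$, which leaves no negative term in the one-step inequality, so progress towards $x^*$ has to be established separately. For this purpose, they select a window of indices on which $F_j\le\frac32F_k$, compare the stepsizes inside it, bound their sum from below, and argue differently depending on whether the window reaches $j=0$. With the larger penalty in \eqref{eq:env}, the quadratic term survives and replaces all of these steps. A two-line rescaling at the end of our proof also replaces their preliminary estimate $\delta(x_k)<2F_k$.

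\section{Clipped AdamW for Stochastic Problems}\label{sec:stoch}

\begin{algorithm}[t]
\caption{Scalar-stepsize clipped AdamW \citep{Kovalev,KM}}\label{alg}
\begin{algorithmic}[1]
  \State \textbf{input:} $\alpha\in(0,1)$, radius $\cR$, number of steps $K$
  \State $\beta=1-\alpha$, \ $x_0=m_0=0$, \ $s_0=0$
  \For{$k=0,\dots,K-1$}
    \State $u_k=\clip(m_k/\sqrt{s_k})$, \ $x_{k+1}=\beta x_k-\alpha\cR u_k$
    \State $g_{k+1}=\nabla_{\xi_{k+1}}f(x_{k+1})$, with $\xi_{k+1}\sim\cD$ independent of the past
    \State $m_{k+1}=\beta m_k+\alpha g_{k+1}$, \ $s_{k+1}=\beta^2s_k+\alpha^2\norm{g_{k+1}}^2$
  \EndFor
  \State \textbf{output:} $x_K$
\end{algorithmic}
\end{algorithm}

We now turn to Algorithm~\ref{alg}. Its direction $u_k$ attains the maximum, at $(m,s)=(m_k,s_k)$, in the definition of the function
\begin{equation}\label{eq:Psi}
  \Psi(m,s)=\max_{\norm{v}\le1}\Big\{\ip{m}{v}-\frac{\sqrt s}{2}\big(3+\norm{v}^2\big)\Big\}.
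\end{equation}
It is immediate that $\Psi(\beta m,\beta^2s)=\beta\Psi(m,s)$ and $\Psi(m,s)\ge\norm{m}-2\sqrt s$. The only other property we need is the following.

\begin{lemma}\label{lem:Psi}
Let $s>0$ or $(m,s)=(0,0)$, and let $u=\clip(m/\sqrt s)$. Then, for all $g\in\R^d$,
\[
  \Psi\big(m+g,\,s+\norm{g}^2\big)\le\Psi(m,s)+\ip{g}{u}.
\]
\end{lemma}

We define the Lyapunov function $V_k$ by
\begin{equation}\label{eq:V}
  A_k=\delta(x_k)+\ip{m_k}{x^*}+\cR\Psi(m_k,s_k),\qquad
  V_k=\E\big(2[A_k]_+^2+8\cR^2s_k\big).
\end{equation}
By Lemma~\ref{lem:Psi} and convexity, $A_{k+1}$ is at most $\beta A_k$ plus a term of mean zero. Since $V_k$ dominates $\E[\delta(x_k)^2]$, assumption \eqref{A2} turns this into a linear recursion for $V_k$ alone, and the theorem follows.

\begin{theorem}\label{thm:adamw}
Assume \eqref{A2}, let $0<\epsilon<f(x_0)-f^*$, and run Algorithm~\ref{alg} with
\[
  \alpha=\frac{1}{\max\{2,[16\cR\ell(\epsilon^2)/\epsilon]^2\}},\qquad
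  K=\Big\lceil\frac1\alpha\ln\frac{6[f(x_0)-f^*]^2}{\epsilon^2}\Big\rceil .
\]
Then $\E[f(x_K)-f^*]\le\epsilon$. Moreover, $K=\tilde\cO([\cR\ell(\epsilon^2)/\epsilon]^2)$, where the suppressed factor is logarithmic in $[f(x_0)-f^*]/\epsilon$.
\end{theorem}

Our proof keeps two ideas of \citet{KM}: it controls the second moment of the gap, and it bounds $\ell^2$ by an affine function. Its convexity step is the usual one for primal averaging \citep{NS,Cutkosky}, which \citet{Kovalev} applied to this algorithm. The original proof then unrolls the iterations, quotes a discounted regret bound \citep[Lemma~8]{AC} for SOLO-FTRL \citep{OP}, and solves the resulting inequality, which involves all past iterates, by comparison with an auxiliary sequence. Lemma~\ref{lem:Psi} is a one-step form of such a regret bound, and its proof is a short variant of the standard strong convexity argument for FTRL. In the language of \citet{FRS}, $\Psi$ plays the role of a Burkholder function. Lyapunov functions that add a convex function of the momentum to the objective were used for Lion by \citet{Lion}.

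\appendix

\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:lb}}

Take $\rho=\Phi(\epsilon)\le\cR$ and $d=\lfloor\cR^2/\rho^2\rfloor\ge1$ in \eqref{eq:hard}. Then $f$ is convex, and it attains its minimum $f^*=0$ at $x^*=-\rho(1,\dots,1)\in Q_\cR$. Put $\nabla f(x)=0$ if $h(x)=0$. Otherwise put $\nabla f(x)=G(f(x))\be_i$, where $i$ is the first index at which $x_{[i]}$ is largest. This choice satisfies \eqref{A1}, and it is a subgradient because the convexity of $\Phi^{-1}$ gives
\[
  f(y)-f(x)\ge G(f(x))\,(h(y)-h(x))\ge G(f(x))\,(y_{[i]}-x_{[i]}).
\]
If $k<d$ and $x\in\spn\{\be_1,\dots,\be_k\}$, then $x_{[k+1]}=\dots=x_{[d]}=0$, so $h(x)\ge\rho$ and $i\le k+1$. By \eqref{A3} and induction, $x_k\in\spn\{\be_1,\dots,\be_k\}$ and $f(x_k)\ge\epsilon$ for all $k<d$. Hence $K\ge d\ge\cR^2/(2\rho^2)$. Finally, \eqref{eq:scale} and monotonicity give $2G(t)\ge G(0)+tG(\epsilon)/\epsilon$ on $[0,\epsilon]$, so
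\[
  \rho\le\int_0^\epsilon\frac{2\,\mathrm{d}t}{G(0)+tG(\epsilon)/\epsilon}
  =\frac{2\epsilon}{G(\epsilon)}\ln\Big(1+\frac{G(\epsilon)}{G(0)}\Big),
\]
which yields the stated bound.\qed

\subsection{Proof of Lemma~\ref{lem:env}}

Let $y$ attain the minimum in \eqref{eq:env}, and put $p=(x-y)/H$ and $g=\nabla f(x)$. Then $M(x,H)=\delta(y)+H\norm{p}^2$, and the optimality condition for $y$ reads
\[
  \delta(z)\ge\delta(y)+2\ip{p}{z-y}=\delta(y)+2H\norm{p}^2+2\ip{p}{z-x}\quad\text{for all }z\in Q_\cR.
\]
The choices $z=x^*$ and $z=x$ give, respectively,
\begin{equation}\label{eq:two}
  0\le M(x,H)\le4\cR\norm{p}\qquad\text{and}\qquad \ip{g}{x-y}\ge\delta(x)-\delta(y)\ge2H\norm{p}^2.
\end{equation}
Since the projection is non-expansive, the second of these implies
\[
  \norm{x^+-y}^2\le(H^2-4\eta H)\norm{p}^2+\eta^2\norm{g}^2\le(H-\eta)(H-3\eta)\norm{p}^2+\eta^2\norm{g}^2.
\]
Using $y$ as a candidate in the definition of $M(x^+,H-\eta)$, we obtain
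\[
  M(x^+,H-\eta)\le M(x,H)-3\eta\norm{p}^2+\frac{\eta^2\norm{g}^2}{H-\eta}.
\]
The first bound in \eqref{eq:two} now gives \eqref{eq:descent}.\qed

\subsection{Proof of Theorem~\ref{thm:GD}}

By \eqref{eq:scale}, if $0<F_j\le F_0$, then $N(F_j)\ge N(F_0)\ge N(\Delta_0)/9\ge1/9$, and so
\begin{equation}\label{eq:alpha}
  0<\alpha_j=\frac{1}{8L_jN(F_j)}\le\frac14.
\end{equation}
By induction, \eqref{eq:alpha} holds for all $j$. Thus $F_j$ is positive and decreasing, and $F_j^2\le2F_{j+1}^2$.

The claim is clear for $k=0$. Fix $k\ge1$ and assume that $\delta(x_j)\le F_j$ for all $j<k$. Define
\[
  H_j=\sum_{i=j}^k\eta_i,\qquad D_j=M(x_j,H_j)-\tfrac23F_j\quad(j\le k),\qquad
  \nu_j=\frac{\eta_j^2\norm{\nabla f(x_j)}^2}{H_{j+1}}\quad(j<k).
\]
We have $D_0\le\delta(x_0)-\frac23F_0\le0$ and, for $j<k$,
\begin{equation}\label{eq:D}
\begin{aligned}
  D_{j+1}&\by{a}{\le} D_j+\tfrac23\alpha_jF_j-\frac{3\alpha_j}{2F_j}\big(D_j+\tfrac23F_j\big)^2+\nu_j\\
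  &\by{b}{\le}(1-2\alpha_j)D_j+\nu_j
  \by{c}{\le}\frac{F_{j+1}^2}{F_j^2}[D_j]_++\nu_j,
\end{aligned}
\end{equation}
where (a) is Lemma~\ref{lem:env} combined with \eqref{eq:step}; (b) expands the square and drops the term with $D_j^2$; (c) holds because $0\le1-2\alpha_j\le(1-\alpha_j)^2$.

By monotonicity, each of the $k-j$ terms of $H_{j+1}$ is at least $F_k/(L_kG(F_j)^2)$. Also, $\norm{\nabla f(x_j)}\le G(F_j)$ by \eqref{A1} and the induction hypothesis. The factors $G(F_j)$ therefore cancel:
\begin{equation}\label{eq:nu}
  \frac{\nu_j}{F_j^2}\le\frac{L_k}{F_kL_j^2(k-j)}
  \by{a}{\le}\frac{k+1}{F_kL_k(j+1)(k-j)}
  =\frac{1}{F_kL_k}\Big(\frac1{j+1}+\frac1{k-j}\Big),
\end{equation}
where (a) holds because $L_j^2/(j+1)$ decreases in $j$: its logarithmic derivative is $\frac{32}{(j+2)L_j}-\frac1{j+1}<0$. The right-hand side of \eqref{eq:D} is non-negative, so it also bounds $[D_{j+1}]_+$. We divide by $F_{j+1}^2\ge F_j^2/2$, sum over $j<k$ and apply \eqref{eq:nu}:
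\[
  \frac{[D_k]_+}{F_k^2}\le\sum_{j=0}^{k-1}\frac{2\nu_j}{F_j^2}\le\frac{4(1+\ln k)}{F_kL_k}\le\frac1{4F_k}.
\]
Hence $M(x_k,\eta_k)\le(\frac23+\frac14)F_k=\frac{11}{12}F_k$.

Suppose that $\theta=\delta(x_k)/F_k>1$, and let $y$ attain the minimum in $M(x_k,\eta_k)$. Convexity, \eqref{A1} and \eqref{eq:scale} give $\theta F_k\le\delta(y)+\theta G(F_k)\norm{x_k-y}$. Dividing by $\theta$, and then using $\delta(y)\ge0$ and Young's inequality, we get
\[
  F_k\le\delta(y)+G(F_k)\norm{x_k-y}\le M(x_k,\eta_k)+\frac{\eta_kG(F_k)^2}{4}\le\Big(\frac{11}{12}+\frac1{4L_k}\Big)F_k<F_k.
\]
This contradiction shows that $\delta(x_k)\le F_k$.\qed

\subsection{Proof of Corollary~\ref{cor:GD}}

If $\epsilon\ge F_0$, every $K\ge0$ works. Otherwise put $B=8N(\epsilon)\ln(F_0/\epsilon)$. If $F_K>\epsilon$, then \eqref{eq:alpha} and \eqref{eq:scale} give $\alpha_j\ge1/(8L_KN(\epsilon))$ for all $j<K$, so
\[
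  \epsilon<F_K\le F_0\exp\Big(-\frac{K}{8L_KN(\epsilon)}\Big),
\]
which forces $K<BL_K$. Thus $K\ge BL_K$ implies $\delta(x_K)\le F_K\le\epsilon$. This condition holds for some $K=\cO(1+B\ln(2+B))$, which is $\tilde\cO(N(\epsilon))$ because $N(\epsilon)\ge N(F_0)\ge1/9$.\qed

\subsection{Proof of Lemma~\ref{lem:Psi}}

Put $\sigma=\sqrt s$ and $\tau=\sqrt{s+\norm{g}^2}$, and let $\norm{v}\le1$. The function maximized in \eqref{eq:Psi} is $\sigma$-strongly concave, and $u$ maximizes it over the unit ball. Hence
\[
  \ip{m}{v}-\frac\sigma2\big(3+\norm{v}^2\big)\le\Psi(m,s)-\frac\sigma2\norm{v-u}^2.
\]
If $(m,s)=(0,0)$, both sides vanish. Next,
\[
  \ip{g}{v-u}\by{a}{\le}(\tau-\sigma)+\frac{\tau+\sigma}{4}\norm{v-u}^2
  \by{b}{\le}\frac\sigma2\norm{v-u}^2+\frac{\tau-\sigma}{2}\big(3+\norm{v}^2\big),
\]
where (a) is Young's inequality with $\norm{g}^2=(\tau-\sigma)(\tau+\sigma)$; (b) uses $\frac{\tau+\sigma}4=\frac\sigma2+\frac{\tau-\sigma}4$ and $\norm{v-u}^2\le2+2\norm{v}^2$. Adding the two displays and maximizing over $v$ proves the lemma.\qed

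\subsection{Proof of Theorem~\ref{thm:adamw}}

Note that $s_k=0$ implies $m_k=0$, so Lemma~\ref{lem:Psi} applies at $(\beta m_k,\beta^2s_k)$ with $g=\alpha g_{k+1}$ and $u=u_k$. Put $w_k=x^*+\cR u_k$, so that $\norm{w_k}\le2\cR$ and $x_{k+1}+\alpha w_k=\beta x_k+\alpha x^*$. Convexity and Lemma~\ref{lem:Psi} give, respectively,
\begin{gather*}
  \delta(x_{k+1})+\alpha\ip{\nabla f(x_{k+1})}{w_k}\le\delta(\beta x_k+\alpha x^*)\le\beta\delta(x_k),\\
  \ip{m_{k+1}}{x^*}+\cR\Psi(m_{k+1},s_{k+1})\le\beta\big(\ip{m_k}{x^*}+\cR\Psi(m_k,s_k)\big)+\alpha\ip{g_{k+1}}{w_k}.
\end{gather*}
Their sum is $A_{k+1}\le\beta A_k+\alpha\zeta_k$, where $\zeta_k=\ip{g_{k+1}-\nabla f(x_{k+1})}{w_k}$. Consequently,
\[
  [A_{k+1}]_+^2\le\big(\beta[A_k]_++\alpha\zeta_k\big)^2.
\]
The samples $\xi_1,\dots,\xi_k$ determine $A_k$, $w_k$ and $x_{k+1}$. By \eqref{A2}, $\zeta_k$ has mean zero given these samples, and $\E\zeta_k^2\le4\cR^2\,\E\norm{g_{k+1}}^2$. Taking expectations and using the update rule for $s_k$, we obtain
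\begin{equation}\label{eq:Vstep}
  V_{k+1}\le\beta^2V_k+16\alpha^2\cR^2\,\E\norm{g_{k+1}}^2,\qquad V_0=2\delta(x_0)^2.
\end{equation}
All these expectations are finite by induction, since the iterates stay in $Q_\cR$, where $\delta$ is bounded.

From $\Psi(m,s)\ge\norm{m}-2\sqrt s$ and $\norm{x^*}\le\cR$ we get $0\le\delta(x_k)\le A_k+2\cR\sqrt{s_k}$, and hence $\E[\delta(x_k)^2]\le V_k$. By \eqref{eq:scale}, $\cR^2G(t)^2\le N(\epsilon)(\epsilon^2+t^2)$ for all $t\ge0$. Since $\alpha N(\epsilon)\le1/256$, assumption \eqref{A2} turns \eqref{eq:Vstep} into
\[
  V_{k+1}\le\beta^2V_k+\frac{\alpha}{16}\big(\epsilon^2+V_{k+1}\big).
\]
As $1-\alpha/16\ge\beta\ge\frac12$, it follows that $V_{k+1}\le\beta V_k+\alpha\epsilon^2/8$. Therefore,
\[
  \big(\E\,\delta(x_K)\big)^2\le V_K\le2e^{-\alpha K}\delta(x_0)^2+\frac{\epsilon^2}{8}\le\frac{\epsilon^2}{3}+\frac{\epsilon^2}{8}<\epsilon^2.
\]
Finally, convexity and \eqref{A1} give $\delta(x_0)\le\cR G(\delta(x_0))$. Thus $N(\epsilon)\ge N(\delta(x_0))\ge1$ and $1/\alpha=256N(\epsilon)$, which gives the stated order of $K$.\qed

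\end{document}
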